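\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand\Ptrain{\mathbb{P}_{\text{train}}}
\newcommand\Etrain{\mathbb{E}_{\text{train}}}
\newcommand\E{\mathbb{E}}
\newcommand\Id{\mathrm{Id}}
\newcommand\PA{\mathrm{P}_{A}}
\newcommand\B{\mathbf{B}}
\newcommand\M{\mathbf{M}}
\newcommand\N{\mathbf{N}}
\newcommand\T{\mathbf{T}}
\newcommand\G{\mathbf{G}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cJ{\mathcal{J}}
\newcommand\tr{^{\intercal}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Anchor regression beyond shifts:\\ changing mechanisms meet causal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
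We study prediction when the structural equations behind the test data differ from those behind the training data. For linear models, \citet{rmbp} showed that a penalized least-squares loss equals the worst-case risk over additive shifts of bounded strength. They asked for penalties that correspond to other perturbations, such as edge interventions and do-interventions. We prove an exact identity for interventions that simultaneously change edge weights, noise scales, confounding and intercepts. It holds in every model covered by the original theorem and contains that theorem as a special case. The new loss is convex and weights the residual according to the causal order. Its minimizer can improve on every anchor regression solution by an arbitrarily large factor. We also determine the worst-case risk when the order and the hidden variables are unknown, and here the new mechanisms may be nonlinear. Changes of strength $\gamma$ at $\ell$ successive stages compound to exactly $\gamma+\gamma^2+\dots+\gamma^\ell$. For Gaussian noise, a specific anchor regression solution is then minimax among all measurable predictors.
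\end{abstract}

\section{Introduction}

Data from a new hospital, laboratory or period rarely follow the training distribution. Sometimes the difference is an offset in a few variables. Often, however, the relations between the variables change as well. A drug weakens the effect of one gene on another, a knockout cuts a gene off from its regulators, or a new protocol makes a treatment depend on a measurement that used to be ignored.

Causal models describe all of these changes as interventions. If interventions may be arbitrarily strong, one is led to invariant predictors \citep{rojas,christiansen}. For interventions of bounded strength, the basic result is the main theorem of \citet{rmbp}. It learns the relevant directions of perturbation from heterogeneous training data, but it concerns offsets only. This paper extends it to changes of the mechanisms.

\subsection{Distributionally robust prediction: from shifts to mechanisms}

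Let $Y$ be a response, $X\in\mathbb{R}^d$ a vector of covariates and $A\in\mathbb{R}^q$ an exogenous variable, the anchor. Write $\PA$ for the $L_2$-projection onto the span of the components of $A$, and put
\[
R_b=Y-X\tr b,\qquad u(b)=\Etrain[((\Id-\PA)R_b)^2],\qquad p(b)=\Etrain[(\PA R_b)^2].
\]
Anchor regression with penalty $\gamma$ is the minimizer $b^\gamma$ of $u+\gamma p$. Suppose that $A$ enters a linear structural equation model through a term $\M A$, and let $\N=\M\Etrain[AA\tr]\M\tr$. Theorem~1 of \citet{rmbp} states that
\begin{equation}\label{eq:old}
\sup_{v:\ vv\tr\preceq\gamma\N}\E_v[(Y-X\tr b)^2]=u(b)+\gamma p(b),
\end{equation}
where $\E_v$ refers to the model in which $\M A$ is replaced by $v$.

Two properties of shifts are responsible for \eqref{eq:old}: the residual is affine in $v$, and $v$ is uncorrelated with the noise. Both fail once an edge changes. The perturbation then depends on the state of the system, and a changed edge amplifies whatever was changed upstream. The risk becomes a polynomial of possibly high degree in the new edge weights, or a rational function if there are cycles.

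\subsection{Our contribution}

We measure a change of the structural equations by evaluating it on the training distribution and comparing its second moment with $\N$. A parameter $\gamma$ bounds the whole change, and $\kappa\le\gamma$ bounds the part that is not a shift.

Our main result, Theorem~\ref{thm:main}, gives the exact worst-case risk over these interventions. The terms $u(b)$ and $p(b)$ are split along the causal order, and the worst-case risk is the infimum of an explicit family of weighted sums of the pieces. The criterion is jointly convex in $b$ and the parameters of the weights. For $\kappa=0$ the identity is \eqref{eq:old}. Hidden variables, cycles, invalid instruments and non-Gaussian noise remain allowed.

Three further results need no knowledge of the causal order. Theorem~\ref{thm:obs} gives an exact identity, in terms of canonical correlations, for changes of the edges that leave observed variables. Theorem~\ref{thm:free} takes the worst case over all models compatible with the training distribution and over nonlinear changes that create no feedback. The answer is
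\[
\Big(\sqrt{u(b)}+\sqrt{(\gamma+\gamma^2+\dots+\gamma^q)\,p(b)}\Big)^2 .
\]
Theorem~\ref{thm:minimax} locates the minimizer of this expression on the anchor regression path. For Gaussian noise, no nonlinear predictor does better. If an invariant linear predictor exists, the best one is exactly minimax from an explicit \emph{finite} strength on.

\subsection{Related work}

The question is raised in the discussion section of \citet{rmbp}, which names noise, edge and do-interventions. The closest later result is the method DRIG of \citet{drig}. It gives an exact identity for general noise interventions, with the same coefficient matrix in the training and test data. \citet{kw} allow random coefficients and take the worst case over shifts. \citet{oberst} replace anchors by proxies, and \citet{londschien} changes the shape of the set of shifts and observes that anchor and noise need only be uncorrelated. \citet{kostin} treat unseen shift directions by maximizing over all models compatible with the training data, a principle we adopt in Section~\ref{sec:free}. \citet{gnecco} and \citet{sola} obtain guarantees for nonlinear models whose structural functions stay fixed; the latter include optimality among square-integrable predictors for elliptical distributions. In none of these guarantees does the worst case range over new edge weights.

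Mechanism changes have been approached in other ways. \citet{kuehne} give conditions under which an invariant predictor is worst-case optimal. \citet{thams} approximate the worst-case loss under small parametric changes to second order, and \citet{visentin} use transport distances adapted to a given graph. We are not aware of an earlier exact counterpart of \eqref{eq:old} for edge interventions.

Several of our tools are known. Lemma~\ref{lem:lance} is a finite-dimensional form of the interpolation theorem of \citet{lance}. Making a separable quadratic program convex by squaring its variables follows \citet{bental}. Multiplier bounds for uncertain linear systems are standard in robust least squares and control \citep{elghaoui,seiler}, and the iteration behind Theorem~\ref{thm:free} is a small-gain argument in the spirit of \citet{zames}. Square-root criteria arise from robustness in \citet{elghaoui} and in \citet{qu}, whose estimator recovers the instrumental variables target at a non-vanishing radius. Least favourable Gaussian distributions are used in a similar way by \citet{kalman}.

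\section{Population theory for changing mechanisms}

\subsection{A linear structural causal model and its interventions}\label{sec:model}

Let $V=(X,Y,H)\in\mathbb{R}^m$, where $H$ is hidden. Under $\Ptrain$,
\begin{equation}\label{eq:train}
V=\B V+\varepsilon+\M A .
\end{equation}
We assume that $\T=(\Id-\B)^{-1}$ exists, that $\varepsilon$ and $A$ are square integrable, and that $\E[\varepsilon]=0$ and $\Etrain[\varepsilon A\tr]=0$. The components of $\varepsilon$ may be dependent or degenerate.

An \emph{intervention} is a triple $\iota=(\Delta,\Lambda,v)$ of two $m\times m$ matrices and a square-integrable vector $v$ independent of $\varepsilon$, such that $\Id-\B-\Delta$ is invertible. It defines the test distribution $\mathbb{P}_\iota$ by
\begin{equation}\label{eq:test}
V=(\B+\Delta)V+(\Id+\Lambda)\varepsilon+v,
\end{equation}
with the law of $\varepsilon$ unchanged. The matrix $\Delta$ alters, adds or deletes edges. The matrix $\Lambda$ rescales noise terms and changes their correlations, and $v$ is a shift.

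\paragraph{Strength.} Let $\psi=\Delta V+\Lambda\varepsilon$, evaluated under $\Ptrain$. For $\gamma>0$ and $0\le\kappa\le\gamma$ we require
\begin{equation}\label{eq:strength}
\Etrain[\psi\psi\tr]\preceq\kappa\N,\qquad \Etrain[\psi\psi\tr]+\E[vv\tr]\preceq\gamma\N .
\end{equation}
If $\kappa=0$, then $\psi$ vanishes and only the shift acts. If $\kappa=\gamma$, the first condition is redundant.

\paragraph{Causal order.} Partition the components of $V$ into \emph{tiers} $1,\dots,k$ such that no edge of $\B$ points from a later tier to an earlier one. Thus $\B$ and $\T$ are block lower triangular. A single tier is always possible. In an acyclic model one can take one variable per tier, in a causal order. Let $F\subseteq\{1,\dots,k\}$ be the set of tiers within which edges may be changed, possibly creating feedback. An intervention is \emph{admissible} if, for each equation in each tier $j$,
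\begin{itemize}
\item its row of $\Lambda$ involves only noise terms from tiers $1,\dots,j$, and
\item its row of $\Delta$ involves only variables from tiers $1,\dots,j-1$, or from tiers $1,\dots,j$ if $j\in F$.
\end{itemize}
We write $C^{\gamma,\kappa}$ for the set of admissible interventions that satisfy \eqref{eq:strength}.

For $k=1$ and $F=\{1\}$ every intervention is admissible. For singleton tiers and $F=\emptyset$, the admissible interventions are those that respect the causal order. In an acyclic model these include $do(V_i=a)$, which sets the $i$th rows of $\B+\Delta$ and $\Id+\Lambda$ to zero and has $v=ae_i$. It belongs to $C^{\gamma,\gamma}$ for large enough $\gamma$ whenever the unit vector $e_i$ lies in the range of $\N$.

\subsection{Changing an edge: an example}

One might hope to cover edge changes by increasing the penalty in \eqref{eq:old}. The next example shows that no choice of penalty need come close to the optimum.

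\begin{example}\label{ex:chain}
Let $A_1,A_2,\varepsilon_X,\varepsilon_Y$ be independent standard normal variables. The training model is on the left and a test model is on the right:
\begin{align*}
Y&\leftarrow A_1+\varepsilon_Y, & Y&\leftarrow\sqrt\gamma+\varepsilon_Y,\\
X&\leftarrow Y+A_2+\varepsilon_X, & X&\leftarrow\big(1-\sqrt{\gamma/2}\big)Y+\varepsilon_X .
\end{align*}
The tiers are $\{Y\},\{X\}$, and $F=\emptyset$.
\end{example}

Here $u(b)=p(b)=(1-b)^2+b^2$. Anchor regression therefore returns $b=1/2$ for every penalty, as do ordinary and two-stage least squares. Since $\N=\Id$ and $\Etrain[Y^2]=2$, the test model belongs to $C^{\gamma,\gamma}$. Under it, the risk of $b=1/2$ is
\[
\tfrac14\big(1+\sqrt{\gamma/2}\big)^2(1+\gamma)+\tfrac14\ \ge\ \gamma^2/8 .
\]
We shall see that the worst-case risk of $b=0$ over $C^{\gamma,\gamma}$ is only $(1+\sqrt\gamma)^2$. The ratio is unbounded in $\gamma$. The anchor penalty treats $A_1$ and $A_2$ alike, although a change in the second equation can multiply a change in the first.

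\subsection{Optimal predictive performance under mechanism changes}

The loss must therefore record where in the causal order each part of the residual originates. Define subspaces of $L_2(\Ptrain)$ by $\cE_0=\cA_0=\{0\}$ and
\begin{align*}
\cE_j&=\operatorname{span}\{(\Id-\PA)V_i:\ V_i\text{ in tiers }1,\dots,j\},\\
\cA_j&=\operatorname{span}\{\PA V_i:\ V_i\text{ in tiers }1,\dots,j\}.
\end{align*}
Let $u_j(b)$ and $p_j(b)$ be the squared norms of the projections of $R_b$ onto $\cE_j\ominus\cE_{j-1}$ and $\cA_j\ominus\cA_{j-1}$, where $\ominus$ denotes the orthogonal complement within the larger space. Then $u=\sum_ju_j$ and $p=\sum_jp_j$. We call tier $j$ \emph{active} if $\cA_j\ne\cA_{j-1}$, and write $\cJ$ for the set of active tiers. There are at most $q$ of them.

Put $j^+=j$ for $j\in F$ and $j^+=j+1$ otherwise. With the convention $\theta_{k+1}=0$, let
\begin{gather*}
h(t)=\frac{t}{\kappa+(\gamma-\kappa)t},\\
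\Theta=\big\{\theta:\ 1>\theta_1\ge\dots\ge\theta_k>0,\quad h(\theta_j)>\theta_{j^+}\text{ for all }j\in\cJ\big\}.
\end{gather*}

\begin{theorem}[Worst-case risk under mechanism changes]\label{thm:main}
Consider the setting of Section~\ref{sec:model}. If $F\ne\emptyset$, assume $\kappa<1$. Then for every $b\in\mathbb{R}^d$,
\begin{equation}\label{eq:main}
\max_{\iota\in C^{\gamma,\kappa}}\E_\iota[(Y-X\tr b)^2]
=\inf_{\theta\in\Theta}\bigg\{\sum_{j=1}^k\frac{u_j(b)}{1-\theta_j}+\sum_{j\in\cJ}\frac{p_j(b)}{h(\theta_j)-\theta_{j^+}}\bigg\}.
\end{equation}
The maximum is attained with a deterministic $v$. The set $\Theta$ is nonempty and convex, and the expression in braces is jointly convex in $(b,\theta)$.
\end{theorem}

All proofs are in the Appendix. We make three comments on the theorem.

First, it contains \eqref{eq:old}. For $\kappa=0$ we have $h\equiv1/\gamma$, and the infimum, approached as $\theta\to0$, is $u(b)+\gamma p(b)$.

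Second, the minimax coefficient solves a convex problem in $d+k$ variables, which for fixed $\theta$ is a weighted least-squares problem. The denominators express the amplification seen in Example~\ref{ex:chain}: raising $\theta_{j+1}$ lowers the weight of $p_{j+1}$ but raises that of $p_j$. For $b=0$ in that example we have $u_1=p_1=1$ and $u_2=p_2=0$. Letting $\theta_2\to0$ leaves $\inf_{\theta_1}\{1/(1-\theta_1)+\gamma/\theta_1\}=(1+\sqrt\gamma)^2$, as announced.

Third, the right-hand side does not require $\B$ or $\M$ to be identified. For $k=1$ it is a function of the training distribution of $(X,Y,A)$. The same holds for any given tiers if $V=(X,Y)$. Hidden confounding is compatible with the latter case. In an acyclic model, substituting the equations for $H$ into the others gives a model \eqref{eq:train} for $(X,Y)$ with correlated noise. To apply the theorem to that model, one needs only a causal order of the observed variables.

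The identity also applies when $A$ is not observed. Suppose that several environments differ by additive random terms independent of $\varepsilon$, and that this term is zero in a reference environment. Take $\M=\Id$ and let $A$ be the additive term in the pooled data. The Gram matrix of $(\Id-\PA)V$ is then that of the reference environment, and the Gram matrix of $\PA V$ is the pooled one minus the reference one. These two matrices determine all $u_j$ and $p_j$. For $\kappa=0$, \eqref{eq:main} is the DRIG loss of \citet{drig}, and $\kappa>0$ extends it to edge interventions.

The condition $\kappa<1$ in the presence of feedback cannot be dropped.

\begin{corollary}[Unrestricted feedback]\label{cor:feedback}
Let $k=1$, $F=\{1\}$ and $\kappa=\gamma$. For $\gamma<1$ the worst-case risk of $b$ is
\[
\Big(\sqrt{u(b)}+\sqrt{\tfrac{\gamma}{1-\gamma}\,p(b)}\Big)^2 .
\]
For $\gamma\ge1$ it is infinite whenever $p(b)>0$.
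\end{corollary}

\subsection{Edges that leave observed variables}

One may instead believe that noise terms and the effects of hidden variables stay as they are. Let $C^{\gamma,\kappa}_{\mathrm{obs}}$ consist of all interventions satisfying \eqref{eq:strength} for which $\Lambda=0$ and the columns of $\Delta$ belonging to $H$ vanish. No order is imposed.

Choose an orthonormal basis $W_1,\dots,W_n$ of $\operatorname{span}(X,Y)$ in $L_2(\Ptrain)$ such that the $\PA W_i$ are orthogonal, with norms $\rho_1\ge\dots\ge\rho_n$. For centered variables, the $\rho_i$ are the canonical correlations between $(X,Y)$ and $A$, padded with zeros. Write $R_b=\sum_i\omega_i(b)W_i$.

\begin{theorem}[Observed edges]\label{thm:obs}
In model \eqref{eq:train}, let $\kappa\rho_1^2<1$. Then for every $b\in\mathbb{R}^d$,
\[
\max_{\iota\in C^{\gamma,\kappa}_{\mathrm{obs}}}\E_\iota[(Y-X\tr b)^2]
=\inf_{\lambda}\sum_{i=1}^n\omega_i(b)^2\bigg[\frac1{1+(\gamma-1+\kappa\lambda)\rho_i^2}-\frac1{1+\lambda}\bigg]^{-1},
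\]
where the infimum is over those $\lambda>0$ for which all square brackets are positive.
\end{theorem}

The right-hand side is determined by the training distribution of $(X,Y,A)$, whatever the graph. For $\kappa=0$, letting $\lambda\to\infty$ again gives \eqref{eq:old}.

\section{Unknown causal order and nonlinear changes}\label{sec:free}

We now assume that the intervention creates no feedback, but that neither the order nor the hidden variables are known. In this setting the new mechanisms need not be linear.

\subsection{The worst case over all compatible models}

Given a model \eqref{eq:train} and tiers, a \emph{general intervention} is a system
\begin{equation}\label{eq:general}
V=\B V+\varepsilon+\phi(V,\varepsilon,\xi).
\end{equation}
Here $\xi$ is independent of $\varepsilon$, the function $\phi$ is measurable, and the components of $\phi$ in tier $j$ depend on $V$ only through earlier tiers. The system has a unique solution, obtained tier by tier.

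The values of a nonlinear function on the training distribution do not control its values elsewhere, so we measure strength by a growth condition. We say that $\phi$ has \emph{strength at most $\gamma$} if, for every $s\ge0$ and every random vector $\delta$ having an arbitrary joint law with $(\varepsilon,\xi)$,
\begin{equation}\label{eq:growth}
\E[\delta\delta\tr]\preceq s\N\quad\Longrightarrow\quad\E[\phi_\delta\phi_\delta\tr]\preceq\gamma(1+s)\N,
\qquad\text{where }\phi_\delta=\phi(\T(\varepsilon+\delta),\varepsilon,\xi).
\end{equation}
This agrees with the earlier notion.

\begin{lemma}\label{lem:affine}
For $\phi=\Delta V+\Lambda\varepsilon+v$ and $\xi=v$, condition \eqref{eq:growth} is equivalent to \eqref{eq:strength} with $\kappa=\gamma$.
\end{lemma}

Nonlinear edge functions are covered too. For example, \eqref{eq:growth} holds for $\phi=z\,\sigma(f\tr V)$ if $zz\tr\preceq\N$, $\Etrain[(f\tr V)^2]\le\gamma$ and $|\sigma(t)|\le|t|$ for all $t$, by comparison with the linear change $zf\tr V$.

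Consider all models \eqref{eq:train}, with any number of hidden variables, that generate the training distribution of $(X,Y,A)$. In each, consider all choices of tiers with at most $\ell$ active tiers and all general interventions of strength at most $\gamma$. Let $\mathcal{F}^\gamma_\ell$ be the resulting set of distributions of $(X,Y)$. For $\ell=q$ the bound on the number of active tiers is no restriction. Put
\[
\Gamma_\ell=\gamma+\gamma^2+\dots+\gamma^\ell .
\]

\begin{theorem}[Mechanism changes compound geometrically]\label{thm:free}
Let the training distribution follow \eqref{eq:train} with $\Etrain[AA\tr]$ invertible. For all $\gamma>0$, $1\le\ell\le q$ and $b\in\mathbb{R}^d$,
\begin{equation}\label{eq:free}
\max_{\mathbb{Q}\in\mathcal{F}^\gamma_\ell}\E_{\mathbb{Q}}[(Y-X\tr b)^2]=\Big(\sqrt{u(b)}+\sqrt{\Gamma_\ell\,p(b)}\Big)^2 .
\end{equation}
The maximum is attained by an intervention of the form \eqref{eq:test} in an acyclic model.
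\end{theorem}

The right-hand side is thus a valid bound in the true model, and no smaller bound can be deduced from the training distribution alone. For $\gamma<1$, its formal limit as $\ell\to\infty$ is the value in Corollary~\ref{cor:feedback}.

\subsection{Minimax optimality of the anchor path}

Let $b^\infty$ minimize $u$ among the minimizers of $p$. This is the endpoint of the anchor regression path. Under instrumental variables assumptions it is the causal parameter.

\begin{theorem}[Minimax prediction]\label{thm:minimax}
In the setting of Theorem~\ref{thm:free}, suppose that $Z^0=(\Id-\PA)(X,Y)$ has a positive definite covariance matrix. Then \eqref{eq:free} has a unique minimizer $b^*$, and the following hold.
\begin{enumerate}
\item[(a)] We have $b^*=b^\lambda$ with $\lambda=\sqrt{\Gamma_\ell\,u(b^*)/p(b^*)}\in(0,\infty]$.
\item[(b)] If $Z^0$ is Gaussian, then $x\mapsto x\tr b^*$ minimizes $\sup_{\mathbb{Q}\in\mathcal{F}^\gamma_\ell}\E_{\mathbb{Q}}[(Y-f(X))^2]$ over all measurable functions $f$.
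\item[(c)] Suppose that $p(b^\infty)=0$, and let $g=\Etrain[XR_{b^\infty}]$. Then $b^*=b^\infty$ if and only if
\[
\Gamma_\ell\ \ge\ \frac{g\tr\,\Etrain[(\PA X)(\PA X)\tr]^{\dagger}\,g}{u(b^\infty)},
\]
where $\dagger$ denotes the Moore--Penrose inverse.
\end{enumerate}
\end{theorem}

Part (c) changes the usual comparison between causal and anchor coefficients. Example~2 of \citet{rmbp} has $X\leftarrow A+H+\varepsilon_X$ and $Y\leftarrow X+2H+\varepsilon_Y$, where $A$ is Rademacher and $H,\varepsilon_X,\varepsilon_Y$ are standard normal, all independent. Under shifts, the minimax coefficient $b^\gamma=1+2/(2+\gamma)$ never equals the causal coefficient $1$. In (c) we have $q=1$, $g=2$, $u(1)=5$ and $\Etrain[(\PA X)^2]=1$. Hence the causal predictor is minimax over $\mathcal{F}^\gamma_1$, among all predictors, exactly when $\gamma\ge4/5$.

\section{Practical guidance}

\paragraph{Choice of the criterion.} If a causal or temporal order of the observed variables is available, \eqref{eq:main} can exploit it, and Example~\ref{ex:chain} shows that the gain can be large. A coarse order with few tiers is allowed. Without an order, Theorem~\ref{thm:obs} applies if only shifts and the effects of observed variables may change. Otherwise one can compute the ordinary anchor path and select the point that minimizes \eqref{eq:free}.

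\paragraph{Choice of the strengths.} The parameter $\gamma$ has the same scale as in anchor regression: $\gamma=1$ corresponds to the heterogeneity in the training data. The ratio $\kappa/\gamma$ is the share of the perturbation that may depend on the state of the system.

\paragraph{Limitations.} All results concern population quantities, and the training model is linear. As in \eqref{eq:old}, perturbations are confined to the range of $\N$. Estimating \eqref{eq:main} requires the dimensions of the spaces $\cE_j$ and $\cA_j$, which a naive plug-in estimate need not recover. The extremal model in Theorem~\ref{thm:free} contains equations without noise, and the bound can be conservative for a particular model.

\section{Discussion and outlook}

The duality between penalized least squares and worst-case risk extends from shifts to changes of the structural equations. With a known order, the single anchor penalty is replaced by weights that vary along the order. Without one, the anchor path remains optimal, but the strength of the interventions translates into a different penalty. Two questions remain open here.

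\paragraph{Prescribed edges.} The proof of Theorem~\ref{thm:main} uses that later equations may depend on everything available to earlier ones. If only a given set of admissible edges may change, \eqref{eq:main} is an upper bound that need not be attained.

\paragraph{Edge changes in the training data.} We have allowed mechanisms to change at test time, while the training heterogeneity is additive. It would be useful to know which guarantees can be derived when the training environments already differ in their edges.

\begin{thebibliography}{99}

\bibitem[Ben-Tal and Teboulle(1996)]{bental}
A.~Ben-Tal and M.~Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. \emph{Mathematical Programming}, 72:51--63, 1996.

\bibitem[Christiansen et~al.(2020)]{christiansen}
R.~Christiansen, N.~Pfister, M.~E. Jakobsen, N.~Gnecco, and J.~Peters. A causal framework for distribution generalization. arXiv:2006.07433, 2020.

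\bibitem[El~Ghaoui and Lebret(1997)]{elghaoui}
L.~El~Ghaoui and H.~Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM Journal on Matrix Analysis and Applications}, 18:1035--1064, 1997.

\bibitem[Gnecco et~al.(2023)]{gnecco}
N.~Gnecco, J.~Peters, S.~Engelke, and N.~Pfister. Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805, 2023.

\bibitem[Kennerberg and Wit(2023)]{kw}
P.~Kennerberg and E.~Wit. Optimal worst-risk minimization in structural equation models with random coefficients. arXiv:2307.15350, 2023.

\bibitem[Kostin et~al.(2025)]{kostin}
J.~Kostin, N.~Gnecco, and F.~Yang. Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710, 2025.

\bibitem[K\"uhne et~al.(2026)]{kuehne}
L.~K\"uhne, F.~Schur, and J.~Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

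\bibitem[Lance(1969)]{lance}
E.~C. Lance. Some properties of nest algebras. \emph{Proceedings of the London Mathematical Society (3)}, 19:45--68, 1969.

\bibitem[Londschien(2026)]{londschien}
M.~Londschien. CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.

\bibitem[Oberst et~al.(2021)]{oberst}
M.~Oberst, N.~Thams, J.~Peters, and D.~Sontag. Regularizing towards causal invariance: Linear models with proxies. arXiv:2103.02477, 2021.

\bibitem[Qu and Kwon(2024)]{qu}
Z.~Qu and Y.~Kwon. Distributionally robust instrumental variables estimation. arXiv:2410.15634, 2024.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rojas-Carulla et~al.(2018)]{rojas}
M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner, and J.~Peters. Invariant models for causal transfer learning. \emph{Journal of Machine Learning Research}, 19(36):1--34, 2018.

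\bibitem[Rothenh\"ausler et~al.(2021)]{rmbp}
D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann, and J.~Peters. Anchor regression: Heterogeneous data meet causality. \emph{Journal of the Royal Statistical Society, Series B}, 83:215--246, 2021. arXiv:1801.06229.

\bibitem[Seiler et~al.(2019)]{seiler}
P.~Seiler, R.~M. Moore, C.~Meissen, M.~Arcak, and A.~Packard. Finite horizon robustness analysis of LTV systems using integral quadratic constraints. \emph{Automatica}, 100, 2019.

\bibitem[Shafieezadeh-Abadeh et~al.(2018)]{kalman}
S.~Shafieezadeh-Abadeh, V.~A. Nguyen, D.~Kuhn, and P.~Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Shen et~al.(2023)]{drig}
X.~Shen, P.~B\"uhlmann, and A.~Taeb. Causality-oriented robustness: Exploiting general noise interventions. arXiv:2307.10299, 2023.

\bibitem[Sola et~al.(2025)]{sola}
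M.~Sola, P.~B\"uhlmann, and X.~Shen. Causality-inspired robustness for nonlinear models via representation learning. arXiv:2505.12868, 2025.

\bibitem[Thams et~al.(2022)]{thams}
N.~Thams, M.~Oberst, and D.~Sontag. Evaluating robustness to dataset shift via parametric robustness sets. In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem[Visentin and Cheridito(2025)]{visentin}
G.~Visentin and P.~Cheridito. Robust optimization in causal models and $G$-causal normalizing flows. arXiv:2510.15458, 2025.

\bibitem[Zames(1966)]{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 11:228--238, 1966.

\end{thebibliography}

\section{Appendix}

\subsection{Auxiliary results for Theorems~\ref{thm:main} and~\ref{thm:obs}}

\textbf{Notation.} For random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$. We fix $b$, write $R=R_b=w\tr V$, and put $\cE=\cE_k$ and $\cA=\cA_k$. By \eqref{eq:train}, $(\Id-\PA)V=\T\varepsilon$ and $\PA V=\T\M A$. The matrix $\T$ is block lower triangular with invertible diagonal blocks. Hence $\cE_j$ is spanned by the $\varepsilon_i$, and $\cA_j$ by the $(\M A)_i$, with $i$ in tiers $1,\dots,j$. The spaces $\cE$ and $\cA$ are orthogonal.

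The plan is to encode an intervention by a linear map $\Phi$ on $\cA$ and to show that the risk depends on $\Phi$ only through a single pair $(y,\Phi y)$. The first lemma describes the possible pairs. It is a form of the theorem of \citet{lance}, and we include a proof.

\begin{lemma}\label{lem:lance}
Let $\{0\}=\cS_0\subseteq\cS_1\subseteq\dots\subseteq\cS_k$ be subspaces of $\cE\oplus\cA$. Let $\mathcal{K}$ be the set of linear maps $\Phi:\cA\to\cS_k$ with $\|\Phi\|^2\le\kappa$ and $\Phi\cA_j\subseteq\cS_j$ for all $j$. Given $y\in\cA$ and $U\in\cE\oplus\cA$, there is a $\Phi\in\mathcal{K}$ with $\Phi y=U$ if and only if
\begin{equation}\label{eq:lance}
\dist(U,\cS_j)^2\le\kappa\dist(y,\cA_j)^2,\qquad j=0,\dots,k .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\Phi y=U$, and let $y'$ be the projection of $y$ onto $\cA_j$. Then $\dist(U,\cS_j)\le\|\Phi(y-y')\|$, which gives \eqref{eq:lance}.

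Conversely, assume \eqref{eq:lance}. The case $j=k$ shows $U\in\cS_k$. Decompose $U=\sum_iU_i$ with $U_i\in\cS_i\ominus\cS_{i-1}$, and $y=\sum_jy_j$ with $y_j\in\cA_j\ominus\cA_{j-1}$. There are numbers $\pi_{ij}\ge0$, zero for $i>j$, such that
\[
\sum_j\pi_{ij}=\|U_i\|^2,\qquad\sum_i\pi_{ij}\le\kappa\|y_j\|^2 .
\]
Indeed, fill the rows in the order $i=k,\dots,1$. When row $i$ is reached, the capacity left in the columns $j\ge i$ is $\kappa\sum_{j\ge i}\|y_j\|^2-\sum_{l>i}\|U_l\|^2$. By \eqref{eq:lance} with index $i-1$, this is at least $\|U_i\|^2$.

For $z\in\cA$ let $t_j=\langle z,y_j\rangle/\|y_j\|^2$, with $t_j=0$ if $y_j=0$, and define
\[
\Phi z=\sum_{i:\,U_i\ne0}\Big(\sum_j\pi_{ij}t_j\Big)\frac{U_i}{\|U_i\|^2}.
\]
Then $\Phi y=U$. If $z\in\cA_l$, then $t_j=0$ for $j>l$, so $\Phi z\in\cS_l$. Finally, the inequalities of Cauchy--Schwarz and Bessel give
\[
\|\Phi z\|^2\le\sum_{i,j}\pi_{ij}t_j^2\le\kappa\sum_jt_j^2\|y_j\|^2\le\kappa\|z\|^2 .\qedhere
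\]
\end{proof}

The next lemma replaces the maximization over matrices by a quadratic problem in one random variable.

\begin{lemma}\label{lem:var}
Let $\mathcal{D}_1\subseteq\dots\subseteq\mathcal{D}_k$ be lists of variables among $V_1,\dots,V_m,\varepsilon_1,\dots,\varepsilon_m$, and let $\cS_j$ be the span of $\mathcal{D}_j$ under $\Ptrain$. Let $\mathcal{C}$ be the set of interventions satisfying \eqref{eq:strength} whose rows of $(\Delta,\Lambda)$ in tier $j$ involve only variables from $\mathcal{D}_j$. Assume that
\begin{equation}\label{eq:wp}
\Id-\PA\Phi\text{ is invertible on }\cA\text{ for every }\Phi\in\mathcal{K}.
\end{equation}
Call $U\in\cE\oplus\cA$ feasible if \eqref{eq:lance} holds with $y=\PA(R+U)$, and put
\[
J(U)=\|(\Id-\PA)(R+U)\|^2+\gamma\|\PA(R+U)\|^2-\|U\|^2 .
\]
Then the risk of $b$ under any $\iota\in\mathcal{C}$ is at most $J(U)$ for some feasible $U$. Conversely, for each feasible $U$ there is an $\iota\in\mathcal{C}$ with deterministic $v$ under which the risk equals $J(U)$.
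\end{lemma}

\begin{proof}
\textbf{Step 1: from an intervention to $U$.} Let $\iota\in\mathcal{C}$. By \eqref{eq:strength}, $\|z\tr\psi\|^2\le\kappa\|z\tr\M A\|^2$ for all $z\in\mathbb{R}^m$. Hence
\begin{equation}\label{eq:Phi}
\Phi(z\tr\M A)=z\tr\psi
\end{equation}
defines a linear map on $\cA$ with $\|\Phi\|^2\le\kappa$. Since $\psi_i\in\cS_j$ for $i$ in tiers $1,\dots,j$, we have $\Phi\in\mathcal{K}$. Put
\[
c\tr=w\tr(\Id-\B-\Delta)^{-1},\qquad y=c\tr\M A,\qquad U=c\tr\psi=\Phi y .
\]
Under $\Ptrain$ we have $(\Id-\B-\Delta)V=(\Id+\Lambda)\varepsilon+\M A-\psi$. Multiplying by $c\tr$ gives $R+U=c\tr(\Id+\Lambda)\varepsilon+y$. Therefore
\begin{equation}\label{eq:fixed}
y=\PA(R+\Phi y),\qquad c\tr(\Id+\Lambda)\varepsilon=(\Id-\PA)(R+U),
\end{equation}
and $U$ is feasible by Lemma~\ref{lem:lance}. Under $\mathbb{P}_\iota$ the residual is $c\tr(\Id+\Lambda)\varepsilon+c\tr v$, and the two terms are orthogonal. Thus
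\begin{equation}\label{eq:risk}
\E_\iota[(Y-X\tr b)^2]=\|(\Id-\PA)(R+U)\|^2+\E[(c\tr v)^2].
\end{equation}
With $\Xi=\gamma\N-\Etrain[\psi\psi\tr]$, condition \eqref{eq:strength} gives $\E[(c\tr v)^2]\le c\tr\Xi c=\gamma\|y\|^2-\|U\|^2$. So the risk is at most $J(U)$.

\textbf{Step 2: from $U$ to an intervention.} Let $U$ be feasible and $y=\PA(R+U)$. By Lemma~\ref{lem:lance} there is a $\Phi\in\mathcal{K}$ with $\Phi y=U$. Let $a$ be the random vector obtained by joining orthonormal bases of the spaces $\cA_j\ominus\cA_{j-1}$. Then $\M A=\mathbf{C}a$ for a matrix $\mathbf{C}$ whose rows in tier $j$ involve only basis elements from $\cA_j$. Applying $\Phi$ componentwise, write $\Phi a=\mathbf{K}V+\mathbf{L}\varepsilon$, where the row of a basis element of $\cA_j\ominus\cA_{j-1}$ involves only $\mathcal{D}_j$. Set
\[
\Delta=\mathbf{C}\mathbf{K},\qquad\Lambda=\mathbf{C}\mathbf{L}.
\]
These matrices have the required pattern because the lists are nested. Moreover $\psi=\mathbf{C}\,\Phi a$, so \eqref{eq:Phi} holds and $\Etrain[\psi\psi\tr]\preceq\kappa\N$. In particular $\Xi\succeq0$.

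Since $\PA\Phi a=\mathbf{K}\T\mathbf{C}a$, the matrix of $\PA\Phi$ in the basis $a$ is $(\mathbf{K}\T\mathbf{C})\tr$. By \eqref{eq:wp},
\[
\det(\Id-\B-\Delta)=\det(\Id-\B)\det(\Id-\mathbf{K}\T\mathbf{C})\ne0 .
\]
Define $c$ as in Step~1. Both $c\tr\M A$ and the given $y$ solve the first equation in \eqref{eq:fixed}, so they are equal by \eqref{eq:wp}. It follows that $c\tr\psi=U$. Take $v=\Xi c/\sqrt{c\tr\Xi c}$, or $v=0$ if the denominator vanishes. Then $vv\tr\preceq\Xi$ by Cauchy--Schwarz, and $(c\tr v)^2=c\tr\Xi c$. Hence $(\Delta,\Lambda,v)\in\mathcal{C}$, and \eqref{eq:risk} equals $J(U)$.
\end{proof}

The constraints \eqref{eq:lance} need not have a strictly feasible point. We therefore use Lagrange duality in the following form.

\begin{lemma}\label{lem:dual}
Let $G_0,G_1,\dots,G_L$ be continuous concave functions on a closed convex subset $\mathcal{X}$ of a Euclidean space. Suppose that $\{G_l\ge0\text{ for all }l\ge1\}$ is nonempty and $\{G_l\ge-1\text{ for all }l\ge1\}$ is bounded. For $\mu\in[0,\infty)^L$ put $D(\mu)=\sup_{\mathcal{X}}(G_0+\sum_l\mu_lG_l)$. Let $\mathcal{M}\subseteq[0,\infty)^L$ be a nonempty set on which $D$ is finite, such that $(1-\eta)\mu+\eta\mu^0\in\mathcal{M}$ whenever $D(\mu)<\infty$, $\mu^0\in\mathcal{M}$ and $0<\eta<1$. Then
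\[
\max\{G_0:\ G_l\ge0\text{ for all }l\ge1\}=\inf_{\mu\in\mathcal{M}}D(\mu).
\]
\end{lemma}

\begin{proof}
For $0\le\epsilon\le1$, let $m_\epsilon$ be the maximum of $G_0$ subject to $G_l\ge-\epsilon$ for all $l\ge1$. By compactness these maxima exist, and $m_\epsilon\downarrow m_0$ as $\epsilon\downarrow0$. Clearly $m_0\le D(\mu)$ for all $\mu$.

A concave program with finite value and a strictly feasible point has a nonnegative multiplier at which the supremum of the Lagrangian equals that value \citep[Theorem~28.2]{rockafellar}. For $\epsilon>0$ this yields a $\mu$ with $D(\mu)+\epsilon\sum_l\mu_l=m_\epsilon$. Fix $\mu^0\in\mathcal{M}$. As $D$ is convex, $\inf_{\mathcal{M}}D\le(1-\eta)m_\epsilon+\eta D(\mu^0)$. Now let $\eta$ and $\epsilon$ tend to zero.
\end{proof}

We also need an elementary formula. For $\alpha,\beta>0$ and $z\ge0$, maximizing a quadratic in $\sqrt t$ gives
\begin{equation}\label{eq:scalar}
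\sup_{t\ge0}\big\{\alpha t-\beta(\sqrt t-\sqrt z)^2\big\}=
\begin{cases}
z\,(1/\alpha-1/\beta)^{-1}&\text{if }\alpha<\beta,\\
\infty&\text{if }\alpha>\beta .
\end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:feedback}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: reduction to a quadratic problem.} The class $C^{\gamma,\kappa}$ has the form in Lemma~\ref{lem:var}, with
\[
\cS_j=\cE_j\oplus\cA_{j-1}\quad(j\notin F),\qquad\cS_j=\cE_j\oplus\cA_j\quad(j\in F).
\]
If $F=\emptyset$, then $\PA\Phi$ maps $\cA_j$ into $\cA_{j-1}$ and is nilpotent. Otherwise $\|\PA\Phi\|^2\le\kappa<1$. So \eqref{eq:wp} holds, and it remains to maximize $J(U)$ over feasible $U$.

Write $R=r+x$ and $U=f+(y-x)$ with $r,f\in\cE$ and $x,y\in\cA$, so that $y=\PA(R+U)$. A subscript $j$ denotes the component in $\cE_j\ominus\cE_{j-1}$ or $\cA_j\ominus\cA_{j-1}$. Thus $\|r_j\|^2=u_j$ and $\|x_j\|^2=p_j$. We have
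\[
J(U)=u+2\sum_j\langle r_j,f_j\rangle+\sum_j\big(\gamma\|y_j\|^2-\|y_j-x_j\|^2\big).
\]
Condition \eqref{eq:lance} with index $l-1$ reads
\[
\sum_{j\ge l}\|f_j\|^2+\sum_{j:\,j^+\ge l}\|y_j-x_j\|^2\le\kappa\sum_{j\ge l}\|y_j\|^2,\qquad l=1,\dots,k+1,
\]
where $j$ ranges over $1,\dots,k$.

\textbf{Step 2: a concave program.} Let $\mathcal{X}$ be the set of $(s,t)\in[0,\infty)^{2k}$ with $t_j=0$ for $j\notin\cJ$. The function $\tau_j=(\sqrt{t_j}-\sqrt{p_j})^2$ is convex in $t_j$, and it vanishes for $j\notin\cJ$. Hence
\begin{align*}
G_0&=u+2\sum_j\sqrt{u_js_j}+\sum_j(\gamma t_j-\tau_j),\\
G_l&=\sum_{j\ge l}(\kappa t_j-s_j)-\sum_{j:\,j^+\ge l}\tau_j,\qquad l=1,\dots,k+1,
\end{align*}
are continuous and concave on $\mathcal{X}$.

If $U$ is feasible, put $s_j=\|f_j\|^2$ and $t_j=\|y_j\|^2$. Since $\langle r_j,f_j\rangle\le\sqrt{u_js_j}$ and $\tau_j\le\|y_j-x_j\|^2$, we get $G_l\ge0$ for all $l\ge1$ and $G_0\ge J(U)$. Conversely, let $(s,t)\in\mathcal{X}$ satisfy $G_l\ge0$ for all $l\ge1$. Put $f_j=\sqrt{s_j/u_j}\,r_j$, or $f_j=0$ if $u_j=0$. Put $y_j=\sqrt{t_j/p_j}\,x_j$ if $p_j>0$. If $p_j=0$, let $y_j$ be any element of $\cA_j\ominus\cA_{j-1}$ with squared norm $t_j$, which exists by the definition of $\mathcal{X}$. The resulting $U$ is feasible and has $J(U)=G_0$. So it suffices to maximize $G_0$ subject to $G_1,\dots,G_{k+1}\ge0$.

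\textbf{Step 3: compactness.} The point $s=0$, $t_j=p_j$ satisfies the constraints. On the set where $G_l\ge-1$ for all $l\ge1$, we bound $t_k,\dots,t_1$ in turn. If $j\notin F$, the constraint $l=j+1$ gives $\tau_j\le1+\kappa\sum_{i>j}t_i$. If $j\in F$, the constraint $l=j$ gives $\tau_j-\kappa t_j\le1+\kappa\sum_{i>j}t_i$, and here $\kappa<1$. In both cases a bound on the later $t_i$ gives a bound on $t_j$. The constraint $l=1$ then bounds $s$.

\textbf{Step 4: duality.} For $\mu\in[0,\infty)^{k+1}$ let $\lambda_j=\mu_1+\dots+\mu_j$. Then
\[
G_0+\sum_l\mu_lG_l=u+\sum_{j=1}^k\big(2\sqrt{u_js_j}-\lambda_js_j\big)+\sum_{j\in\cJ}\big((\gamma+\kappa\lambda_j)t_j-(1+\lambda_{j^+})\tau_j\big).
\]
Let $\mathcal{M}$ consist of the $\mu$ with $\mu_1>0$ and $\gamma+\kappa\lambda_j<1+\lambda_{j^+}$ for all $j\in\cJ$. This set is nonempty. A large $\mu_1$ ensures the inequalities for $j\in F$, and successive large choices of $\mu_{j+1}$ ensure those for $j\notin F$. By \eqref{eq:scalar}, for $\mu\in\mathcal{M}$,
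\begin{equation}\label{eq:D}
D(\mu)=\sum_{j=1}^k\Big(1+\frac1{\lambda_j}\Big)u_j+\sum_{j\in\cJ}\Big(\frac1{\gamma+\kappa\lambda_j}-\frac1{1+\lambda_{j^+}}\Big)^{-1}p_j .
\end{equation}
Also by \eqref{eq:scalar}, any $\mu$ with $D(\mu)<\infty$ satisfies the non-strict versions of the affine inequalities that define $\mathcal{M}$. Hence Lemma~\ref{lem:dual} applies. The maximum of $G_0$ is attained and equals the infimum of \eqref{eq:D} over $\mathcal{M}$. By Step~2 and Lemma~\ref{lem:var}, this is the worst-case risk, and it is attained with a deterministic $v$.

Substitute $\theta_j=1/(1+\lambda_j)$. Then $1+1/\lambda_j=1/(1-\theta_j)$ and $1/(\gamma+\kappa\lambda_j)=h(\theta_j)$. We obtain the right-hand side of \eqref{eq:main}, except that $\theta_{k+1}$ ranges over $(0,\theta_k]$. Lowering $\theta_{k+1}$ preserves the constraints and does not increase the objective. By continuity, setting $\theta_{k+1}=0$ leaves the infimum unchanged. This proves \eqref{eq:main} and shows that $\Theta\ne\emptyset$.

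\textbf{Step 5: convexity.} As $0\le\kappa\le\gamma$, the function $h$ is concave on $(0,1)$. So all denominators in \eqref{eq:main} are concave in $\theta$, and $\Theta$ is convex. Each numerator is the squared norm of an affine function of $b$. Joint convexity follows because $(z,t)\mapsto\|z\|^2/t$ is convex and nonincreasing in $t>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:feedback}]
For $\gamma<1$ we have $h(\theta_1)-\theta_1=\theta_1(1-\gamma)/\gamma$. The formula follows from $\inf_{0<t<1}\{\alpha/(1-t)+\beta/t\}=(\sqrt\alpha+\sqrt\beta)^2$ for $\alpha,\beta\ge0$. The classes $C^{\gamma,\gamma}$ increase with $\gamma$, so letting $\gamma\uparrow1$ gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obs}}

\begin{proof}
Apply Lemma~\ref{lem:var} with $k=1$ and $\mathcal{D}_1=(X,Y)$. Since $\|\PA\Phi\|^2\le\kappa\rho_1^2<1$, condition \eqref{eq:wp} holds. Feasibility means that $U\in\operatorname{span}(X,Y)$ and $\|U\|^2\le\kappa\|\PA(R+U)\|^2$. Writing $R+U=\sum_iz_iW_i$, we must maximize
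\[
\sum_i\big\{(1+(\gamma-1)\rho_i^2)z_i^2-(z_i-\omega_i)^2\big\}
\quad\text{subject to}\quad
\sum_i\big\{\kappa\rho_i^2z_i^2-(z_i-\omega_i)^2\big\}\ge0 .
\]
Giving $z_i$ the sign of $\omega_i$ decreases neither sum. So we may put $t_i=z_i^2$ and replace $(z_i-\omega_i)^2$ by $(\sqrt{t_i}-|\omega_i|)^2$. The two sums become concave functions $G_0$ and $G_1$ on $[0,\infty)^n$. The point $t_i=\omega_i^2$ is feasible, and $\{G_1\ge-1\}$ is bounded because $\kappa\rho_1^2<1$.

The function $G_0+\lambda G_1$ is a sum of terms as in \eqref{eq:scalar}, with $z=\omega_i^2$, $\beta=1+\lambda$ and $\alpha_i=1-\rho_i^2+(\gamma+\kappa\lambda)\rho_i^2>0$. Let $\mathcal{M}$ be the set of $\lambda>0$ with $\alpha_i<\beta$ for all $i$. It contains all large $\lambda$, and $D(\lambda)<\infty$ implies $\alpha_i\le\beta$ for all $i$. Lemma~\ref{lem:dual} and \eqref{eq:scalar} give the result.
\end{proof}

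\subsection{Proof of Lemma~\ref{lem:affine}}

\begin{proof}
Fix $c\in\mathbb{R}^m$. We have $c\tr\phi_\delta=\eta+z\tr\delta$, where $\eta=c\tr(v+(\Delta\T+\Lambda)\varepsilon)$ and $z=\T\tr\Delta\tr c$. If $\E[\delta\delta\tr]\preceq s\N$, then
\[
\|c\tr\phi_\delta\|\le\|\eta\|+\sqrt{s\,z\tr\N z}.
\]
Equality holds for $\delta=\sqrt s\,\zeta\,\N z/\sqrt{z\tr\N z}$, where $\zeta=\eta/\|\eta\|$, or $\zeta=1$ if $\eta=0$. If $z\tr\N z=0$, it holds for $\delta=0$. By Cauchy--Schwarz,
\[
\sup_{s\ge0}\frac{\big(\|\eta\|+\sqrt{s\,z\tr\N z}\big)^2}{1+s}=\|\eta\|^2+z\tr\N z=c\tr\big(\Etrain[\psi\psi\tr]+\E[vv\tr]\big)c .
\]
Both conditions say that this quantity is at most $\gamma\,c\tr\N c$ for every $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
\textbf{Step 1: upper bound.} Fix a compatible model, tiers, and a general intervention of strength at most $\gamma$. Let $j_1<\dots<j_n$ be the active tiers, where $n\le\ell$, and put $j_{n+1}=k+1$. Define $\delta^0=0$ and $\delta^{i+1}=\phi_{\delta^i}$. With $\Gamma_0=0$ we have $\Gamma_{i+1}=\gamma(1+\Gamma_i)$, so \eqref{eq:growth} gives by induction
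\[
\E[\delta^i(\delta^i)\tr]\preceq\Gamma_i\N .
\]
In particular, each $\delta^i$ lies in the range of $\N$ almost surely.

If tier $j$ is not active, each component of $\M A$ in tier $j$ is a linear combination of components from earlier tiers. The same linear relations hold for every vector in the range of $\N$. Thus a vector in this range that vanishes on all tiers before an inactive tier also vanishes on that tier.

We claim that $\delta^{i+1}-\delta^i$ vanishes almost surely on the tiers before $j_{i+1}$, for $i=0,\dots,n$. For $i=0$ this follows from the preceding paragraph. Suppose that $\delta^i-\delta^{i-1}$ vanishes on the tiers before $j_i$. Then so does $\T(\delta^i-\delta^{i-1})$. Since $\phi$ depends on $V$ only through earlier tiers, $\delta^{i+1}-\delta^i$ vanishes on all tiers up to and including $j_i$. The preceding paragraph extends this to all tiers before $j_{i+1}$.

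Consequently $\delta^{n+1}=\delta^n$, and $V=\T(\varepsilon+\delta^n)$ is the solution of \eqref{eq:general}. In every compatible model, $\|w\tr\T\varepsilon\|^2=u(b)$ and $w\tr\T\N\T\tr w=p(b)$. The triangle inequality gives $\|w\tr V\|\le\sqrt{u(b)}+\sqrt{\Gamma_np(b)}$, and $\Gamma_n\le\Gamma_\ell$.

\textbf{Step 2: a family of test distributions.} Let $\tilde A=\Etrain[AA\tr]^{-1/2}A$. Under $\Ptrain$, write $Z=(X,Y)=Z^0+\G\tilde A$. Here $Z^0=\T_Z\varepsilon$, where $\T_Z$ consists of the first $d+1$ rows of $\T$. Let $\nu\in\mathbb{R}^q$ be a unit vector, and let $\zeta=f\tr\varepsilon$ satisfy $\|\zeta\|\le1$. We show that the law of
\begin{equation}\label{eq:extremal}
Z^0+\sqrt{\Gamma_\ell}\,\zeta\,\G\nu
\end{equation}
belongs to $\mathcal{F}^\gamma_\ell$.

Choose an orthogonal matrix $\mathbf{O}$ with $\mathbf{O}\nu=\Gamma_\ell^{-1/2}(\gamma^{1/2},\gamma,\dots,\gamma^{\ell/2},0,\dots,0)\tr$. Consider the acyclic model with hidden vectors $H^0$ and $H^1$ given by
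\[
H^0\leftarrow\varepsilon,\qquad H^1\leftarrow\mathbf{O}\tilde A,\qquad Z\leftarrow\T_ZH^0+\G\mathbf{O}\tr H^1 .
\]
It generates the training distribution. Its noise vector is $\varepsilon$ padded with zeros, so it inherits any independence properties of the original model. Its matrix $\N$ is the identity on the block of $H^1$ and zero elsewhere. Take as tiers first $H^0$, then $H^1_1,\dots,H^1_{\ell-1}$ one at a time, then $(H^1_\ell,\dots,H^1_q)$, and finally $Z$. Exactly $\ell$ of them are active.

Intervene by replacing the equations for $H^1$ with
\[
H^1_1\leftarrow\sqrt\gamma\,f\tr H^0,\qquad H^1_j\leftarrow\sqrt\gamma\,H^1_{j-1}\quad(2\le j\le\ell),\qquad H^1_j\leftarrow0\quad(j>\ell).
\]
This has the form \eqref{eq:test} with $\Lambda=0$ and $v=0$. Under $\Ptrain$, the vector $\psi$ equals $\sqrt\gamma\,(\zeta,H^1_1,\dots,H^1_{\ell-1},0,\dots,0)$ on the block of $H^1$ and is zero elsewhere. Its components are orthogonal and have squared norm at most $\gamma$. By Lemma~\ref{lem:affine} the strength is at most $\gamma$. Under the intervention, $H^1_j=\gamma^{j/2}\zeta$ for $j\le\ell$. Thus $H^1=\sqrt{\Gamma_\ell}\,\zeta\,\mathbf{O}\nu$, which gives \eqref{eq:extremal}.

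The same argument covers the constant $\zeta=1$, if the first new equation is the shift $H^1_1\leftarrow\sqrt\gamma$. For $\zeta=f\tr\varepsilon$, any $\nu$ with $\|\nu\|_2\le1$ is covered by absorbing its length into $f$.

\textbf{Step 3: attainment.} Let $\bar w=(-b\tr,1)\tr$, so that $u(b)=\|\bar w\tr Z^0\|^2$ and $p(b)=\|\G\tr\bar w\|_2^2$. Choose a unit vector $\nu$ with $\bar w\tr\G\nu=\sqrt{p(b)}$. Take $\zeta=\bar w\tr Z^0/\sqrt{u(b)}$, or $\zeta=1$ if $u(b)=0$. Under \eqref{eq:extremal} the residual is $(\sqrt{u(b)}+\sqrt{\Gamma_\ell p(b)})\zeta$, and $\|\zeta\|=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
We keep the notation of the previous proof. Let $X^0$ and $\G_X$ be the first $d$ rows of $Z^0$ and $\G$. The function $\sqrt{u(b)}$ is a Euclidean norm of $\bar w$, and different $b$ give non-proportional $\bar w$. It is therefore positive, strictly convex and coercive. Hence $\sqrt u+\sqrt{\Gamma_\ell p}$ has a unique minimizer $b^*$.

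Put $g(b)=\E[X^0\,\bar w\tr Z^0]$. Taking subgradients, $b=b^*$ if and only if there is a $\nu\in\mathbb{R}^q$ with
\begin{equation}\label{eq:kkt}
\|\nu\|_2\le1,\qquad\bar w\tr\G\nu=\sqrt{p(b)},\qquad\frac{g(b)}{\sqrt{u(b)}}+\sqrt{\Gamma_\ell}\,\G_X\nu=0 .
\end{equation}

(a) If $p(b^*)>0$, the criterion is differentiable at $b^*$, and stationarity reads $\nabla u(b^*)+\lambda\nabla p(b^*)=0$ with the stated $\lambda$. As $u+\lambda p$ is strictly convex, $b^*=b^\lambda$. If $p(b^*)=0$, then $b^*$ minimizes $u$ on $\{p=0\}$, so $b^*=b^\infty$.

(b) Take $b=b^*$, a vector $\nu$ from \eqref{eq:kkt}, and $\zeta=\bar w\tr Z^0/\sqrt{u(b^*)}$. The law $\mathbb{Q}^*\in\mathcal{F}^\gamma_\ell$ of \eqref{eq:extremal} is centered Gaussian. Under it,
\[
Y-X\tr b^*=\big(\sqrt{u(b^*)}+\sqrt{\Gamma_\ell p(b^*)}\big)\zeta,\qquad
\E[X\zeta]=\frac{g(b^*)}{\sqrt{u(b^*)}}+\sqrt{\Gamma_\ell}\,\G_X\nu=0 .
\]
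Thus $X\tr b^*$ is the conditional mean of $Y$ given $X$ under $\mathbb{Q}^*$. Every measurable predictor therefore has $\mathbb{Q}^*$-risk at least $(\sqrt{u(b^*)}+\sqrt{\Gamma_\ell p(b^*)})^2$. By Theorem~\ref{thm:free}, this is the worst-case risk of $b^*$.

(c) At $b=b^\infty$ we have $\G\tr\bar w=0$. So $g(b^\infty)=g$, and the middle condition in \eqref{eq:kkt} holds for every $\nu$. The vector $b^\infty$ minimizes $u$ on the affine space $b^\infty+\ker(\G_X\tr)$, and $\nabla u(b^\infty)=-2g$. Hence $g$ lies in the range of $\G_X$. The last equation in \eqref{eq:kkt} is therefore solvable, and its shortest solution has
\[
\|\nu\|_2^2=\frac{g\tr(\G_X\G_X\tr)^\dagger g}{\Gamma_\ell\,u(b^\infty)} .
\]
Since $\G_X\G_X\tr=\Etrain[(\PA X)(\PA X)\tr]$, the requirement $\|\nu\|_2\le1$ is the stated inequality.
\end{proof}

\end{document}
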